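# A Short Proof of Consensusability with Delay and Packet Dropout Under Predictor-like Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhang and Xie studied identical discrete-time linear agents on a connected undirected graph, subject to a common input delay and a common i.i.d. packet dropout. They showed that a predictor-like protocol achieves mean-square consensus if a number determined by the dropout rate and the Laplacian spectrum exceeds the critical value of a modified Riccati equation. This note proves their theorem by one completion of squares. The proof needs no decomposition into subsystems, no stability criterion for delay systems and no solvability theory for the Riccati equation. Under a worst-case form of the hypothesis, it also covers switching connected undirected graphs and agent-dependent dropouts that are i.i.d. in time, provided that each agent adjusts its predictor and gain to its own dropout rate.

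**Index Terms.** Consensusability, input delay, packet dropout, predictor, Lyapunov functional.

## I. Introduction

Whether a network of unstable agents can be brought to agreement depends on both the agents and the graph. For single-input discrete-time agents with perfect channels, You and Xie [2] found the exact condition in terms of the unstable eigenvalues and the Laplacian eigenratio. Riccati designs and their gain margins were studied further in [3]. Sufficient conditions under channel fading were given in [4], and necessity was proved in [5] for single-input agents with identical i.i.d. channels.

An input delay in a deterministic system can be removed by passing to a predictor [6]. With multiplicative noise or packet dropout the prediction is no longer exact, and stabilization of a single plant was treated in [7]–[9]. For networks, Xu, Zhang and Xie [1] proposed that neighbors exchange their predictors. Their main result [1, Theorem 3] is a sufficient condition for mean-square consensusability under this protocol. Nonidentical fading channels were considered later in [10].

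The proof in [1], which is the only one we know of, rests on three auxiliary results:

1. Consensus is equivalent to the simultaneous stability of $N-1$ delayed stochastic subsystems [1, Theorem 1].
2. The stability of each subsystem is characterized by a delay-dependent Lyapunov inequality. This is quoted from earlier work [1, Lemma 1]. A criterion of this type is proved in [11] by means of $d+1$ coupled Lyapunov equations, where $d$ is the delay.
3. The modified Riccati equation is solvable for all parameters above the critical value [1, Theorem 2]. This takes a further lemma and four theorems, modeled on [12].

The proof given here uses none of the three. The definition of an infimum already supplies one Riccati solution, and one is enough. The graph enters through the norm of a single matrix. The delay enters the predictor dynamics only through a noise term, whose contribution telescopes.

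The individual devices are known. The predictor recursion is the reduction method of [6], used in a stochastic setting in [9]. The scaling of the gain comes from [2], and the completion of squares is the usual gain-margin argument (cf. [3]). Our Lyapunov functional is of the same kind as those in [7] and [11, Lemma 3], but it is written in terms of stored inputs and involves only one unknown matrix. What this note adds is that these devices, applied to the whole network at once, prove the theorem directly.

Sections II–IV set up the graph, the model and the critical value. Section V proves the theorem and then gives some complements, on which that proof does not depend. Section VI concludes.

*Notation.* A prime denotes transposition, and inequalities between symmetric matrices refer to the semidefinite order. For a random matrix $Y$ and a constant matrix $M\ge0$, put
$$\|Y\|_M^2=E\,\mathrm{tr}(Y'MY),\qquad \|Y\|=\|Y\|_I .$$
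We write $|\cdot|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a constant matrix $C$ we have $\|YC\|_M\le |C|\,\|Y\|_M$, as one sees from the rows of $M^{1/2}Y$. Empty sums are zero.

## II. Algebraic Graph Theory

The $N\ge2$ agents are the vertices of a connected undirected graph with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ is symmetric, annihilates the all-ones vector $\mathbf 1$, and has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Set
$$\Pi=I-\frac1N\mathbf 1\mathbf 1',\qquad c=\frac{2}{\lambda_2+\lambda_N},\qquad \rho=\frac{\lambda_N-\lambda_2}{\lambda_N+\lambda_2}.$$
Then $\Pi$ is an orthogonal projection and $\Pi L=L\Pi=L$. The symmetric matrix $\Pi-cL$ has the eigenvalues $0$ and $1-c\lambda_i\in[-\rho,\rho]$, $i\ge2$. Hence
$$|\Pi-cL|\le\rho. \tag{1}$$

## III. Problem Formulation

Agent $i$ has state $x_i\in\mathbb R^n$ and input $u_i\in\mathbb R^m$, and obeys
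$$x_i(k+1)=Ax_i(k)+\gamma(k)Bu_i(k-d),\qquad k\ge0. \tag{2}$$
The delay $d\ge0$ is an integer, and the initial values $x_i(0),u_i(-1),\dots,u_i(-d)$ are deterministic. The variables $\gamma(k)\in\{0,1\}$ are i.i.d. and vanish with probability $p\in(0,1)$. Put $\mu=1-p$ and $w(k)=\gamma(k)-\mu$. Then $w(k)$ has mean zero and variance $\mu p$, and $|w(k)|\le1$.

The predictor-like protocol of [1] is given, for $k\ge0$, by
$$z_i(k)=A^dx_i(k)+\mu\sum_{j=1}^dA^{j-1}Bu_i(k-j), \tag{3}$$
$$u_i(k)=K\sum_{j=1}^Na_{ij}\,[z_j(k)-z_i(k)]. \tag{4}$$
In the notation of [1], $z_i(k)=\hat x_i(k+d\,|\,k)$. The quantities $x_i(k),z_i(k),u_i(k)$ are functions of $\gamma(0),\dots,\gamma(k-1)$, so they have finite moments.

**Definition 1.** System (2) is *mean-square consensusable* under (3)–(4) if there is a gain $K$ such that $E|x_i(k)-x_j(k)|^2\to0$ for all $i,j$ and all initial values.

Arrange the agents in columns and subtract their average:
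$$X=[x_1\ \cdots\ x_N]\Pi,\qquad Z=[z_1\ \cdots\ z_N]\Pi,\qquad U=[u_1\ \cdots\ u_N]\Pi .$$
Since $x_i-x_j$ is the difference of two columns of $X$, consensus means $\|X(k)\|\to0$. Equations (2)–(4) become
$$X(k+1)=AX(k)+\gamma(k)BU(k-d), \tag{5}$$
$$Z(k)=A^dX(k)+\mu\sum_{j=1}^dA^{j-1}BU(k-j), \tag{6}$$
$$U(k)=-KZ(k)L. \tag{7}$$
Substituting (5) into (6) at time $k+1$ gives
$$Z(k+1)=AZ(k)+\mu BU(k)+w(k)A^dBU(k-d). \tag{8}$$
Iterating (5) $d$ times and comparing with (6) gives
$$X(k+d)=Z(k)+\sum_{j=1}^d w(k+d-j)A^{j-1}BU(k-j). \tag{9}$$

## IV. Preliminaries on the Modified Riccati Equation

Fix $Q>0$ and $R>0$, and consider the equation
$$P=A'PA+Q-\theta A'PB\big[R+B'PB+B'(A')^dPA^dB\big]^{-1}B'PA. \tag{10}$$
As in [1], define
$$\gamma_c=\inf\{\theta\in[0,1]:\ (10)\text{ has a solution }P>0\},\qquad \gamma_2=\mu(1-\rho^2),$$
with $\inf\emptyset=+\infty$. This form of $\gamma_2$ is the one in [1, Remark 2]. Nothing about (10) is needed beyond these definitions.

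## V. Mean-square Consensusability

The following statement contains [1, Theorem 3].

**Theorem 1.** *Let the graph be undirected and connected. If $\gamma_2>\gamma_c$, then system (2) is mean-square consensusable under (3)–(4). In fact, there is a gain such that $\sum_kE|x_i(k)-x_j(k)|^2<\infty$ for all $i,j$ and all initial values.*

*Proof.* By the definition of $\gamma_c$, equation (10) has a solution $P>0$ for some $\theta<\gamma_2$. Put
$$T=B'(A')^dPA^dB,\qquad W=R+B'PB+T,\qquad F=W^{-1}B'PA,$$
and choose $K=cF$. Since $\theta<\gamma_2$ and $\mu,p\le1$,
$$A'PA-P\le\gamma_2F'WF-Q,\qquad \mu B'PB+pT\le W. \tag{11}$$

Define
$$V(k)=\|Z(k)\|_P^2+\mu p\sum_{j=1}^d\|U(k-j)\|_T^2 ,$$
and abbreviate $Z=Z(k)$, $U=U(k)$. The variable $w(k)$ has mean zero and is independent of $(Z,U,U(k-d))$. So (8) yields
$$\|Z(k+1)\|_P^2=\|AZ+\mu BU\|_P^2+\mu p\|U(k-d)\|_T^2 .$$
The delayed term cancels against the sum in $V$, and therefore
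$$V(k+1)-V(k)=\|AZ+\mu BU\|_P^2+\mu p\|U\|_T^2-\|Z\|_P^2. \tag{12}$$
Expand the right side using $B'PA=WF$, apply (11), and complete the square:
$$
\begin{aligned}
V(k+1)-V(k)
&=E\,\mathrm{tr}\big[Z'(A'PA-P)Z+2\mu U'WFZ+\mu U'(\mu B'PB+pT)U\big]\\
&\le-\|Z\|_Q^2+\mu E\,\mathrm{tr}\big[(1-\rho^2)Z'F'WFZ+2U'WFZ+U'WU\big]\\
&=-\|Z\|_Q^2+\mu\big(\|FZ+U\|_W^2-\rho^2\|FZ\|_W^2\big).
\end{aligned}
$$
By (7) and $Z=Z\Pi$, we have $FZ+U=FZ(\Pi-cL)$. The last bracket is thus nonpositive by (1). Summing over $k$ and using $V\ge0$, we obtain
$$\sum_{k\ge0}\|Z(k)\|_Q^2\le V(0).$$
Since $Q>0$, the sequence $\|Z(k)\|$ is square summable. The same follows for $\|U(k)\|$ from (7), and then for $\|X(k)\|$ from (9) and $|w|\le1$. ∎

**Remark 1.** In [1] it is also assumed that $A$ has no eigenvalue in the open unit disk, that $B$ has full column rank, and that an auxiliary system is mean-square stabilizable. None of this was used above. Moreover, (10) served only to produce (11). The proof therefore applies to any $P,W,Q>0$ that satisfy (11), with $T$ and $F$ defined by the same formulas.

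For completeness, we also recover the converse results [1, Theorems 4 and 5]. The determinant argument in the first part is that of [2].

**Theorem 2.** *Let the graph be undirected and connected.*

1. *If $A$ is invertible and $\operatorname{rank}B=1$, then system (2) is mean-square consensusable under (3)–(4) only if $\rho\,|\det A|<1$.*
2. *If $A=a\ge1$ and $B=b>0$ are scalars and $h=\mu+pa^{2d}$, then system (2) is mean-square consensusable under (3)–(4) if and only if*
$$\gamma_2>h\,(1-a^{-2}). \tag{13}$$

*Proof.* "Necessity." Suppose that $K$ achieves consensus. By (9), $Z(k)$ is the conditional expectation of $X(k+d)$ given $\gamma(0),\dots,\gamma(k-1)$. Hence $\|Z(k)\|\to0$, and $\|U(k)\|\to0$ by (7).

Let $\phi$ be a unit eigenvector of $L$ for $\lambda\in\{\lambda_2,\lambda_N\}$. Take zero initial inputs and $X(0)=\xi\phi'$ with $\xi\in\mathbb R^n$. All rows of $X,Z,U$ then remain multiples of $\phi'$, so $U(k)=-\lambda KZ(k)$. We also note that, for every real $s$,
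$$\max\{|1-s\lambda_2|,\ |1-s\lambda_N|\}\ge\rho, \tag{14}$$
because $\lambda_N(1-s\lambda_2)-\lambda_2(1-s\lambda_N)=\lambda_N-\lambda_2$.

In case 1, equation (8) gives $EZ(k)=(A-\mu\lambda BK)^kA^d\xi\phi'$. This tends to zero for every $\xi$, so $A-\mu\lambda BK$ is Schur stable. Since $A^{-1}BK$ has rank at most one,
$$1>|\det(A-\mu\lambda BK)|=|\det A|\,|1-s\lambda|,\qquad s=\mu\,\mathrm{tr}(A^{-1}BK).$$
The claim follows from (14).

In case 2, take $\xi=1$ and define $V$ with $P=1$ and $T=a^{2d}b^2$. Identity (12) holds for every gain. With $s=hbK/a$, it reads
$$V(k+1)-V(k)=\Big\{a^2-1-\frac{\mu a^2}{h}\big[1-(1-s\lambda)^2\big]\Big\}\|Z(k)\|^2 .$$
Since $V(0)>0$ and $V(k)\to0$, the constant in braces is negative for both values of $\lambda$. Now (14) gives (13).

"Sufficiency" in case 2. Take $P=1$, $W=b^2h$ and $Q=1-a^2+\gamma_2a^2/h$. Then $Q>0$ by (13), and both relations in (11) hold with equality. Remark 1 applies. ∎

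The proof of Theorem 1 never splits the network into subsystems. It therefore extends to nonidentical dropouts, a case raised in [1, Remark 1], and to switching graphs. Sufficient conditions for nonidentical channels also appear in [10], and we make no claim about their strength relative to the condition below.

**Corollary 1.** *Modify the model as follows.*

1. *The graph follows a deterministic sequence of connected undirected graphs. The nonzero eigenvalues of their Laplacians $L(k)$ lie in $[\alpha,\beta]$, where $\alpha>0$.*
2. *For agent $i$, the variable $\gamma(k)$ is replaced by $\eta_i(k)\in\{0,1\}$, which vanishes with probability $p_i\le p$. The vectors $(\eta_1(k),\dots,\eta_N(k))$ are i.i.d. in time, with arbitrary dependence among their entries.*
3. *Agent $i$ uses $\mu_i=1-p_i$ in place of $\mu$ in (3), and the gain $(\mu/\mu_i)K$ in (4).*

*If $4\mu\alpha\beta/(\alpha+\beta)^2>\gamma_c$, then the conclusion of Theorem 1 holds.*

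*Proof.* Define $c,\rho,\gamma_2$ with $\alpha,\beta$ in place of $\lambda_2,\lambda_N$. Then $\gamma_2>\gamma_c$, and (1) holds for each $L(k)$. Choose $P$ and $K$ as before, and put
$$v_i=\frac{\mu_i}{\mu}u_i,\qquad w_i=\mu\Big(\frac{\eta_i}{\mu_i}-1\Big),\qquad D=\mathrm{diag}(w_1,\dots,w_N).$$
In terms of the inputs $v_i$, the protocol is again (3)–(4), and the channel multiplier is $\mu+w_i(k)$. Here $Ew_i=0$ and $Ew_i^2=\mu^2p_i/\mu_i\le\mu p$.

Form $U$ from the $v_i$. For $k\ge0$, the matrix $[v_1(k)\ \cdots\ v_N(k)]=-KZ(k)L(k)$ is unchanged by $\Pi$, so it equals $U(k)$. Thus, for $k\ge d$, equations (8) and (9) hold with each product $w(t)U(t-d)$ replaced by $U(t-d)D(t)\Pi$. This term has mean zero given the channel values before time $t$. For every $M\ge0$, it satisfies
$$\|U(t-d)D(t)\Pi\|_M^2\le\|U(t-d)D(t)\|_M^2\le\mu p\,\|U(t-d)\|_M^2 ,$$
where the second inequality is checked column by column. Hence (12) holds with "$\le$" for $k\ge d$. The rest of the proof of Theorem 1 applies, with the summation starting at $k=d$. ∎

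## VI. Conclusions

The consensusability theorem of [1] follows from the predictor recursion (8), the norm bound (1) and one completed square. The same identities give the exact condition for the scalar agents of Theorem 2. Under the hypotheses of Corollary 1, they also handle nonidentical dropouts and switching graphs.
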